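# A short convergence proof for the regularized feasible directions method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the regularized feasible directions search method of Beck and Hallak. The method minimizes the difference of a continuously differentiable function and a finite convex function over a polyhedron on which this difference is bounded below. We give a short proof of their theorem that, in every run of the method, all accumulation points are stationary. The proof examines a trial step of length $t$ taken from a point within $t^2$ of the accumulation point, and lets $t$ tend to zero. It needs no uniform feasibility radius, no limiting line search problem, and no separate criterion for stationarity in terms of spanning sets. For completeness, we also prove their sublinear bound on the expected optimality measure.

*Keywords:* Feasible directions; Nonconvex optimization; Nonsmooth optimization; Directional stationarity; Convergence analysis

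## 1. Introduction

### 1.1. Problem formulation

We consider the linearly constrained problem

$$\min\{f(x):=h(x)-g(x):\ x\in C\},\qquad C:=\{x\in\mathbb R^n:\ a_l^Tx\le b_l,\ l\in[m]\}, \tag{P}$$

under the standing assumptions of Beck and Hallak [4]:

1. $C\neq\emptyset$ and $\bar f:=\inf_C f>-\infty$;
2. $h:\mathbb R^n\to\mathbb R$ is continuously differentiable;
3. $g:\mathbb R^n\to\mathbb R$ is convex.

Their *regularized feasible directions search* (RFDS) method cycles through a fixed finite set of directions and performs an exact regularized line search along each. Their main theorem [4, Theorem 5.2] states that every accumulation point of the iterates is stationary, in the sense that no feasible direction has a negative directional derivative. Our purpose is to prove this theorem more simply, with no additional assumptions.

**Literature.** Searching along generators of the cones of feasible directions is a classical technique in direct search [9,10]. For (P), Beck and Hallak showed that stationarity can be checked on such generators [3, Theorem 3.1]; see also [1] for the unconstrained case.

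The closest work, and the only earlier proof of the RFDS theorem that we know, is [4] itself. That proof first shows that the inner iterates approach the accumulation point along a subsequence. It then constructs an interval of stepsizes that are feasible from all nearby feasible points [4, Lemma 5.2]. For each fixed stepsize in the interval, it passes to the limit in the line search inequality. A second limit sends the stepsize to zero, and the criterion of [3] finishes the argument.

More recently, Greenstein and Hallak [6,7] obtained stationarity over general closed convex sets. Their results concern other algorithms, which sample random directions, and hold almost surely. The proof in [6] also relies on a uniform feasibility radius [6, Lemma 4.3].

In this note the stepsize is chosen first and the iteration second. Given $t>0$, we select a cycle that lies entirely within distance $t^2$ of the accumulation point $x^*$. A trial step of length $t$ along a direction $v$ of that cycle ends at $x^*+tv+O(t^2)$. These trial points converge to $x^*$ itself. Hence the constraints that are inactive at $x^*$ eventually hold automatically, and a first-order estimate at $x^*$ gives an inequality that is linear in $v$. The proof is in Section 5; Sections 2–4 recall the setting.

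The tools are standard, and our contribution is the way they are combined. Bounding the length of a cycle through sufficient decrease is familiar from proximal Gauss–Seidel methods [8] and is used in [4]. Comparing trial values with the limiting objective value is common in the analysis of descent methods, for example [14]. Linearizing $g$ is the basic device of difference-of-convex programming [13], and expressing optimality through all subgradients of $g$ is also well known [1,11,12]. Perturbed rays $x^*+tv+o(t)$ underlie the notions of tangent cone and Hadamard derivative. Finally, vanishing trial steps occur in the analysis of pattern search [2], where the algorithm dictates their length and the nonsmooth conclusion concerns Clarke derivatives.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The set of nonnegative linear combinations of a finite set $S$ is $\operatorname{pos}(S)$.

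## 2. Mathematical preliminaries: feasible directions, stationarity and subgradients

The cone of feasible directions at $x\in C$ is

$$D_x=\{d\in\mathbb R^n:\ x+\tau d\in C\text{ for all sufficiently small }\tau>0\}.$$

Constraint $l$ is *active* at $x$ if $a_l^Tx=b_l$. In that case the definition gives $a_l^Td\le0$ for all $d\in D_x$.

**Definition 2.1** *(Stationarity).* We call $x\in C$ *stationary* for (P) if $f'(x;d)\ge0$ for every $d\in D_x$, where $f'(x;d)$ is the one-sided directional derivative.

We use two textbook facts about a convex function $g:\mathbb R^n\to\mathbb R$ [15, Corollary 10.1.1 and Theorem 23.4]. First, $g$ is continuous. Second, its subdifferential

$$\partial g(x)=\{u:\ g(w)\ge g(x)+\langle u,w-x\rangle\text{ for all }w\in\mathbb R^n\}$$

is nonempty and compact, and $g'(x;d)=\max_{u\in\partial g(x)}\langle u,d\rangle$. Thus $f$ is continuous and

$$f'(x;d)=\min_{u\in\partial g(x)}\langle\nabla h(x)-u,d\rangle. \tag{2.1}$$

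No other result is quoted in the proofs.

## 3. The regularized feasible directions search (RFDS) method

### 3.1. Complete feasible directions sets

The method uses a finite set $V_C=\{v_1,\dots,v_s\}$ of unit vectors such that

$$\text{for every }x\in C\text{ there is }V_x\subseteq V_C\text{ with }\operatorname{pos}(V_x)=D_x. \tag{3.1}$$

The *complete feasible directions sets* of [4] satisfy (3.1) by construction: they collect unit generators of each of the finitely many cones $D_x$.

### 3.2. The RFDS method

> **Algorithm 1** (RFDS [4]).
>
> **Input:** $x^0\in C$, $r\in(0,\infty]$, $\gamma>0$, and $V_C$.
>
> **Cycle $k=0,1,2,\dots$:**
>
> 1. Draw $p_1^k$ uniformly from $[s]$, independently of the past. Extend it in any way to a permutation $(p_1^k,\dots,p_s^k)$ of $[s]$.
> 2. Put $y_0^k=x^k$. For $i=1,\dots,s$, with $v=v_{p_i^k}$, put $y_i^k=y_{i-1}^k+q(i,k)v$, where
> $$q(i,k)\in\operatorname*{argmin}_{t\in\mathbb R}\Big\{f(y_{i-1}^k+tv)+\frac\gamma2t^2:\ 0\le t\le r,\ y_{i-1}^k+tv\in C\Big\}.$$
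> 3. Put $x^{k+1}=y_s^k$.

The minimizers exist, because each line search minimizes a continuous function, bounded below by $\bar f+\frac\gamma2t^2$, over a closed interval containing $0$.

By the definition of the stepsize, a step from $y$ to $y^+$ along $v$ satisfies

$$f(y^+)+\frac\gamma2\|y^+-y\|^2\le f(y+tv)+\frac\gamma2t^2\qquad\text{whenever }0\le t\le r\text{ and }y+tv\in C. \tag{3.2}$$

The choice $t=0$ gives

$$\frac\gamma2\|y^+-y\|^2\le f(y)-f(y^+). \tag{3.3}$$

In particular, no step increases $f$.

## 4. The optimality measure

The following quantity is needed only for the rate of convergence.

**Definition 4.1** *(Optimality measure [4]).* For $x\in C$ and $i\in[s]$, let $\eta_i(x)$ be the least minimizer of $f(x+tv_i)+\frac\gamma2t^2$ subject to $0\le t\le r$ and $x+tv_i\in C$. Put

$$\mathcal O^\gamma_{V_C,r}(x)=\sum_{i=1}^s\eta_i(x)^2.$$

## 5. Convergence analysis

The two theorems below are proved independently of each other. The first is [4, Theorem 5.1]. Its argument is essentially the original one, and we include it so that both guarantees are covered. As in [4], expectations are taken over the draws $p_1^0,p_1^1,\dots$, with $x^k$ determined by the draws that precede cycle $k$.

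**Theorem 5.1** *(Expected rate).* *Under assumptions 1–3, the RFDS iterates satisfy, for every integer $K\ge1$,*

$$\min_{k\in[K]}\mathbb E\,\mathcal O^\gamma_{V_C,r}(x^k)\le\frac{2s\,(f(x^0)-\bar f)}{\gamma K}.$$

**Proof.** The first step of cycle $k$ has length at least $\eta_{p_1^k}(x^k)$. Hence (3.3) gives $\frac\gamma2\eta_{p_1^k}(x^k)^2\le f(x^k)-f(x^{k+1})$. Since $p_1^k$ is uniform and independent of $x^k$, summing and taking expectations yields

$$\frac{\gamma}{2s}\sum_{k=1}^K\mathbb E\,\mathcal O^\gamma_{V_C,r}(x^k)\le f(x^0)-\bar f.$$

The smallest of the $K$ terms is at most their average. □

We now prove the main theorem, [4, Theorem 5.2].

**Theorem 5.2** *(Subsequence convergence).* *Under assumptions 1–3, in every run of the RFDS method, each accumulation point $x^*$ of $\{x^k\}_{k\ge0}$ is stationary for (P).*

**Proof.** Since $C$ is closed, $x^*\in C$. Since $f$ is continuous and no step increases it, every visited point has value at least $f(x^*)$. Each of the $s$ steps of cycle $k$ therefore lowers $f$ by at most $f(x^k)-f(x^*)$, and (3.3) gives

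$$\|y_i^k-x^*\|\le\|x^k-x^*\|+s\sqrt{\tfrac2\gamma\big(f(x^k)-f(x^*)\big)},\qquad 0\le i\le s. \tag{5.1}$$

The right-hand side is arbitrarily small for suitable $k$. So, for every $t>0$, some entire cycle lies within distance $t^2$ of $x^*$.

Fix $v\in V_{x^*}$. Let $z_t$ be the point from which that cycle searches along $v$, and put

$$w_t:=z_t+tv=x^*+tv+O(t^2).$$

The point $w_t$ satisfies the constraints active at $x^*$, because $z_t\in C$ and $a_l^Tv\le0$ for these constraints. For small $t$ it satisfies the others too, because $w_t\to x^*$ as $t\downarrow0$. Thus (3.2) applies with $y=z_t$ for all small $t>0$, and its left-hand side is at least $f(x^*)$. For any $u\in\partial g(x^*)$ we obtain

$$
\begin{aligned}
0&\le f(w_t)-f(x^*)+\tfrac\gamma2t^2\\
&\le h(w_t)-h(x^*)-\langle u,w_t-x^*\rangle+\tfrac\gamma2t^2\\
&=t\,\langle\nabla h(x^*)-u,v\rangle+o(t).
\end{aligned} \tag{5.2}
$$

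Hence $\langle\nabla h(x^*)-u,v\rangle\ge0$. This inequality is linear in $v$, so it holds for every $d\in\operatorname{pos}(V_{x^*})=D_{x^*}$ in place of $v$. Minimizing over $u$ gives $f'(x^*;d)\ge0$ by (2.1). □

**Remark 5.1** *(Comparison with the original proof).* Both proofs use sufficient decrease and distinguish active from inactive constraints. Three stages of the proof in [4] are no longer needed.

- *Uniform feasibility.* In [4] the trial points converge to $x^*+tv$ with $t$ fixed, so a neighborhood and a stepsize interval are constructed in advance from the constraint slacks. Here the trial points converge to $x^*$, where the inactive inequalities are strict.
- *The limit at a fixed stepsize.* The proof in [4] follows the position and stepsize of each direction along a subsequence of cycles, in order to show that $f(x^*)\le f(x^*+tv)+\frac\gamma2t^2$ for small $t$. We neither derive nor use this intermediate statement, and the two successive limits become the single limit in (5.2).
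- *The spanning set criterion.* The proof in [4] obtains inequalities for the nonlinear function $f'(x^*;\cdot)$ and extends them by [3, Theorem 3.1]. Here the subgradient inequality used to estimate $f(w_t)$ already makes the conclusion linear in the direction.

**Remark 5.2** *(What is used about $h$).* The proof of Theorem 5.2 uses only the differentiability of $h$ at $x^*$, which also makes $f$ continuous there. Thus, for an arbitrary function $h:\mathbb R^n\to\mathbb R$ and any run whose line searches attain their minima, every accumulation point at which $h$ is Fréchet differentiable is stationary. By contrast, the limit at a fixed stepsize in [4] also uses the continuity of $f$ at the points $x^*+tv$.

## References

[1] F.J. Aragón Artacho, R. Campoy, P.T. Vuong, Using positive spanning sets to achieve d-stationarity with the Boosted DC Algorithm, arXiv:1907.11471.

[2] C. Audet, J.E. Dennis Jr., Analysis of generalized pattern searches, SIAM J. Optim. 13 (3) (2003) 889–903.

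[3] A. Beck, N. Hallak, On the convergence to stationary points of deterministic and randomized feasible descent directions methods, SIAM J. Optim. 30 (1) (2020) 56–79.

[4] A. Beck, N. Hallak, The regularized feasible directions method for nonconvex optimization, Oper. Res. Lett. 50 (2022) 517–523.

[5] C. Davis, Theory of positive linear dependence, Am. J. Math. 76 (1954) 733–746. (Background on positive spanning sets.)

[6] D. Greenstein, N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045, 2026.

[7] D. Greenstein, N. Hallak, Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization, arXiv:2611.07691, 2026.

[8] L. Grippo, M. Sciandrone, On the convergence of the block nonlinear Gauss–Seidel method under convex constraints, Oper. Res. Lett. 26 (2000) 127–136.

[9] T.G. Kolda, R.M. Lewis, V. Torczon, Stationarity results for generating set search for linearly constrained optimization, SIAM J. Optim. 17 (4) (2006) 943–968.

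[10] R.M. Lewis, V. Torczon, Pattern search methods for linearly constrained minimization, SIAM J. Optim. 10 (3) (2000) 917–941.

[11] B.S. Mordukhovich, Necessary conditions in nonsmooth minimization via lower and upper subgradients, Set-Valued Anal. 12 (2004) 163–193.

[12] J.-S. Pang, M. Razaviyayn, A. Alvarado, Computing B-stationary points of nonsmooth DC programs, Math. Oper. Res. 42 (1) (2017) 95–118.

[13] T. Pham Dinh, H.A. Le Thi, Convex analysis approach to DC programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997) 289–355.

[14] M. Razaviyayn, M. Hong, Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, SIAM J. Optim. 23 (2) (2013) 1126–1153.

[15] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.
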